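# Limits of accelerated gradient methods for quadratic problems on the Grassmann and Stiefel manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we study how far the $\mathcal O(N^{-1/2})$ gradient bound for Zhu's accelerated gradient (AG) methods can be improved, in the worst case over dimensions and starting points. With the recommended parameters, the exponent $1/2$ is sharp already for the linear eigenvalue problem. No parameters that are stable on convex quadratics, and that keep the two auxiliary sequences within a bounded distance, can beat $N^{-2/3}$ on this problem or $N^{-3/5}$ on sums of heterogeneous quadratic functions. If the momentum is stored as a tangent vector, the distance condition is unnecessary and the exponent $2/3$ is sharp. It is attained for the eigenvalue problem on the Grassmann manifold by the heavy-ball method with the QR retraction and constant parameters tuned to $N$. This holds from every starting point, without an eigengap, restarts, or averaging.

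**Keywords:** Riemannian optimization, accelerated gradient, lower bound, eigenvalue problem, Neumann system

**Mathematics Subject Classification** 65F15 · 65K05 · 90C26 · 90C60

## 1 Introduction

This paper concerns the problem $f^*=\min_{X\in\mathcal M}f(X)$. Here $\mathcal M$ is the Stiefel manifold $\mathrm{St}(n,p)$ of $n\times p$ matrices with orthonormal columns, or the Grassmann manifold $\mathrm{Gr}(n,p)$ of their column spaces. We treat two objectives. The first defines the linear eigenvalue problem on either manifold:

$$f(X)=\tfrac12\mathrm{Tr}(X^\top AX),\qquad 0\preceq A\preceq LI_n.\tag{1}$$

The second is a sum of heterogeneous quadratic functions of the columns of $X\in\mathrm{St}(n,p)$:

$$f(X)=\tfrac12\sum_{i=1}^pX_{(i)}^\top A_iX_{(i)},\qquad 0\preceq A_i\preceq LI_n.\tag{2}$$

We fix $L,\Delta>0$ throughout. An *instance* consists of dimensions, data matrices, and a starting point $X_1$ with $f(X_1)-f^*\le\Delta$.

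Zhu [19] carried the scheme of Ghadimi and Lan [8],

$$x_k=(1-\lambda_k)y_{k-1}+\lambda_kz_{k-1},\quad y_k=x_k-\alpha_k\nabla f(x_k),\quad z_k=z_{k-1}-\beta_k\nabla f(x_k),\tag{3}$$

over to both manifolds and proved $\min_{k\le N}\|\nabla f(X_k)\|^2=\mathcal O(L\Delta/N)$ under geometric assumptions. Gradient descent has the same guarantee, yet the AG methods were much faster in Zhu's experiments on (1) and (2). We ask whether a better rate holds for these problems.

Some improvement is plausible. For functions with Lipschitz Hessian, Criscitiello and Boumal [4] obtain $\|\nabla f\|=\tilde{\mathcal O}(N^{-4/7})$ by combining momentum with negative curvature steps. To our knowledge, this is the best gap-free bound from arbitrary starting points available for a Riemannian momentum method on (1). The recent method in [10] has rate $N^{-1/2}$, and the accelerated eigensolver in [2] needs an eigengap and a starting point near the solution. In Euclidean space, the heavy-ball differential equation attains the exponent $4/7$ after averaging [13]. Zhou [18], improving on [3], showed that deterministic first-order methods cannot beat $4/7$ for Lipschitz Hessians or $3/5$ for Lipschitz third derivatives. Those lower bounds use specially built functions and do not apply to (1) or (2).

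Our contributions are as follows.

1. With the recommended parameters, Zhu's exponent is sharp on (1) (Theorem 1). On the Stiefel manifold it remains a lower bound for *every* prescribed sequence $\beta_k\ge\alpha_k$, if $\lambda_k=2/(k+1)$ and $\alpha_k\le1/L$ (Theorem 3).
2. Parameters that are stable on convex quadratics, even adaptive ones, cannot beat $N^{-2/3}$ on (1) or $N^{-3/5}$ on (2) while $\mathrm{dist}(Y_k,Z_k)$ stays bounded (Theorem 2). The distance condition is not needed when the momentum is stored as a tangent vector. Nor is it needed for (1) on the Stiefel manifold with prescribed parameters (Theorem 3).
3. The tangent-vector form of (3), with $\alpha_k=0$ and the QR retraction, attains $\mathcal O(L^{1/3}(\Delta/N)^{2/3})$ for (1) on the Grassmann manifold (Theorem 4). This matches the lower bound in $L$, $\Delta$, and $N$, and it is faster than the Euclidean barriers above.

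The lower bounds concern these families of methods, with chosen starting points and dimensions that grow with $N$. Krylov methods with growing memory [9] or random starts [12] lie outside their scope and can be faster.

Our hard instances make the method leave many saddle points in succession, an idea used for gradient descent in [5]. The upper bound comes from mechanics. Frictionless motion in the potential (1) is the integrable Neumann system [7]. For $p=1$ and no friction, our iteration is Ragnisco's integrable discretization of that system [15], [16, Chapter 21]. We derive damped matrix forms of two of its conservation laws. Trapezoidal estimates [11] and modified energies [14] have been used for momentum methods before. The additional ingredient here is the second conservation law.

Section 2 collects the geometry and Section 3 states the algorithms. Section 4 proves the lower bounds, Section 5 proves the upper bound, and Section 6 concludes.

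## 2 Preliminaries

### 2.1 Basic geometry

We use the canonical metric $\mathrm{Tr}(\eta^\top(I-\frac12XX^\top)\xi)$ and standard facts from [1, 6]. If $E$ is the Euclidean gradient, then $\nabla f(X)=E-XE^\top X$.

On $\mathrm{Gr}(n,p)$, an orthogonal frame $[X,X_\perp]$ identifies the tangent vector $X_\perp V$ with its coordinate matrix $V$. The metric becomes the Frobenius inner product. In these coordinates the gradient and Hessian of (1) are

$$G=X_\perp^\top AX,\qquad HV=(X_\perp^\top AX_\perp)V-V(X^\top AX).$$

The operator $H$ is self-adjoint and $\|H\|\le L$. Hence $\nabla f$ is $L$-Lipschitz under parallel transport, and $\|G\|^2\le2L(f(X)-f^*)$.

### 2.2 Retraction and vector transport

We consider three pairs $(R,\mathcal T)$.

**(E)** On $\mathrm{Gr}(n,p)$, the exponential map and parallel transport.

**(C)** On either manifold, the Cayley pair [17, 19]: $R_X(\eta)=\phi(\Omega)X$ and $\mathcal T_\eta\xi=\phi(\Omega)\xi$, where

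$$\phi(\Omega)=(I-\tfrac12\Omega)^{-1}(I+\tfrac12\Omega),\qquad \Omega=(I-\tfrac12XX^\top)\eta X^\top-X\eta^\top(I-\tfrac12XX^\top).$$

**(Q)** On $\mathrm{Gr}(n,p)$, the QR retraction $R_X(\eta)=\mathrm{span}(X+\eta)$, with parallel transport along the shortest geodesic. For $\eta=X_\perp V$ we use the new frame

$$X_+=(X+X_\perp V)(I+V^\top V)^{-1/2},\qquad X_{\perp+}=(X_\perp-XV^\top)(I+VV^\top)^{-1/2}.\tag{4}$$

This is the frame carried along the geodesic whose initial velocity is $V$ with its singular values replaced by their arctangents. Thus the transport preserves coordinates, and $\mathrm{dist}(X,X_+)\le\|V\|$.

As in [19], $R_Z^{-1}(Y)$ is the principal inverse. It is defined when $Z^\top Y$ is invertible on the Grassmann manifold, and when $I+Z^\top Y$ is invertible on the Stiefel manifold.

## 3 Accelerated gradient algorithms

The parameters satisfy $0\le\alpha_k\le\beta_k$, and $\lambda_k\in(0,1)$ for $k\ge2$. The value of $\lambda_1$ has no effect.

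**Algorithm 1** (three-point AG method, with (E) or (C)). Set $Y_0=Z_0=X_1$. For $k=1,2,\dots$, compute

$$\begin{aligned}\eta_k&=(1-\lambda_k)R_{Z_{k-1}}^{-1}(Y_{k-1}),&X_k&=R_{Z_{k-1}}(\eta_k),\\ Y_k&=R_{X_k}(-\alpha_k\nabla f(X_k)),&Z_k&=R_{Z_{k-1}}(-\beta_k\mathcal T_{\eta_k}^{-1}\nabla f(X_k)).\end{aligned}$$

The two choices of pair give the two algorithms of [19]. A run ends if the inverse retraction is undefined.

**Algorithm 2** (AG method with tangent momentum, with (E), (C), or (Q)). Set $W_0=\eta_0=0$ at $X_1$. For $k=1,2,\dots$, compute

$$\begin{aligned}W_k&=(1-\lambda_k)\mathcal T_{\eta_{k-1}}W_{k-1}-(\beta_k-\alpha_k)\nabla f(X_k),\\ \eta_k&=\lambda_{k+1}W_k-\alpha_k\nabla f(X_k),\qquad X_{k+1}=R_{X_k}(\eta_k).\end{aligned}$$

In Euclidean space both algorithms reduce to (3), with $W_k=z_k-y_k$.

**Definition 1** *Apply (3) to $hx^2/2$ from $y_0=z_0=1$. Put $u_k(h)=z_{k-1}$ for Algorithm 1 and $u_k(h)=x_k$ for Algorithm 2. The parameters are $M$-stable at step $k$ if $|u_k(h)|\le M$ for all $h\in[0,L]$.*

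This condition permits long steps, and our results allow $M$ to be exponentially large in the inverse accuracy. The polynomial $u_k$ has degree less than $k$. By the extremal property of the Chebyshev polynomial $T_k$, $M$-stability implies

$$u_k(-a)\le M\,T_k(1+2a/L)\le Me^{2k\sqrt{a/L}}\qquad(a>0).\tag{5}$$

## 4 Lower bounds

### 4.1 The instances

We use two kinds of blocks. Each carries a unit-speed curve $X(\theta)$ along which $\nabla f=-g(\theta)X'(\theta)$.

*Block I, for (1).* Let $0<a\le L$, $A=\mathrm{diag}(a,0)$, and $X(\theta)=(\cos\theta,\sin\theta)^\top$. Then

$$f=\tfrac a2\cos^2\theta,\qquad g(\theta)=\tfrac a2\sin2\theta.$$

On $[0,\pi/4]$, the function $g$ is concave, nondecreasing, and at most $a\theta$.

*Block II, for (2).* Let $0<\sigma\le\pi/8$, and let $X(\theta)=e^{\theta K}$ be the rotation of $\mathbb R^3$ by $\theta$ about $\mathbf 1=(1,1,1)^\top$. Put

$$c=\tfrac13(1+2\cos\sigma),\qquad v_i=e_i-c\mathbf 1,\qquad A_i=\tfrac L2v_iv_i^\top\quad(i=1,2,3).$$

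Then $\|v_i\|^2\le2$ and $v_i^\top X_{(i)}=\frac23(\cos\theta-\cos\sigma)$. The Euclidean gradient is $\frac L3(\cos\theta-\cos\sigma)(I-c\mathbf 1\mathbf 1^\top)$. Since $X\mathbf 1=X^\top\mathbf 1=\mathbf 1$ and $X-X^\top=2\sin\theta\,K$, we obtain $\nabla f=-gXK$, where

$$f=\tfrac L3(\cos\theta-\cos\sigma)^2,\qquad g(\theta)=\tfrac{2L}3(\cos\theta-\cos\sigma)\sin\theta.$$

On $[0,\sigma/2]$ we have

$$g'=\tfrac{2L}3(\cos2\theta-\cos\sigma\cos\theta)\ge0,\qquad g''=\tfrac{2L}3\sin\theta\,(\cos\sigma-4\cos\theta)\le0.$$

On the same interval, $f\le L\sigma^4/12$ and $g(\theta)\le a\theta$ with $a=L\sigma^2/3$.

We assemble blocks by taking $X$ block diagonal. For (1), $A$ is block diagonal too. For (2), each $A_i$ is padded with zeros. Finally, we append a zero row to $X$ and a diagonal entry $L$ to each data matrix. Then $f^*=0$, and $\|\nabla f\|^2$ is the sum of $g(\theta)^2$ over the blocks.

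Both algorithms preserve this form. Retracting $sX'(\theta)$ adds $\rho(s)$ to the angle, where $\rho(s)$ equals $s$, $2\arctan(s/2)$, and $\arctan s$ for (E), (C), and (Q), respectively. All three transports preserve the coefficient $s$. In each block, Algorithm 1 therefore reads

$$x_k=z_{k-1}-\psi_k(z_{k-1}-y_{k-1}),\quad y_k=x_k+\rho(\alpha_kg(x_k)),\quad z_k=z_{k-1}+\rho(\beta_kg(x_k)).\tag{6}$$

Here $\psi_k(d)=\rho((1-\lambda_k)\rho^{-1}(d))$. The difference $d$ is reduced to its smallest representative modulo $\pi$ on the Grassmann manifold, and modulo $2\pi$ on the Stiefel manifold. Algorithm 2 reads

$$w_k=(1-\lambda_k)w_{k-1}+(\beta_k-\alpha_k)g(x_k),\qquad x_{k+1}=x_k+\rho(\lambda_{k+1}w_k+\alpha_kg(x_k)).\tag{7}$$

For a given parameter sequence, we regard these quantities as functions of the starting angle $t$. Call a function *regular* if it is continuous, concave, nondecreasing, and zero at $0$.

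**Lemma 1** *Let $0<\delta\le\pi/4$, and let $g$ be regular on $[0,\delta]$ with $g(\theta)\le a\theta$. There are $\delta=t_1\ge t_2\ge\cdots$, with $t_k\ge\delta/u_k(-a)$, such that:*

1. *On $[0,t_k]$, $x_k$ is regular and $x_k\le\delta$. For Algorithm 1, $y_{k-1}$ and $z_{k-1}$ are also regular there, and $y_{k-1}\le x_k\le z_{k-1}\le\pi/4$.*
2. *Either $x_k(t_k)=\delta$ or, for Algorithm 1 only, $z_{k-1}(t_k)=\pi/4$.*

*Proof.* The function $\rho$ is regular on $[0,\infty)$, and $\rho(s)\le s$ there. On $[0,\pi/4]$, $\psi_k$ is convex and $1-\lambda_k\le\psi_k'\le1$. This is clear for (E). For (C) it follows from

$$\psi_k'(d)=\frac{(1-\lambda_k)(1+s^2)}{1+(1-\lambda_k)^2s^2},\qquad s=\tan\frac d2.$$

Hence, on $0\le y\le z\le\pi/4$, the map $(y,z)\mapsto z-\psi_k(z-y)$ is concave and nondecreasing in both variables. Its value lies between $y$ and $(1-\lambda_k)y+\lambda_kz$.

We argue by induction, the case $k=1$ being trivial. By (6), $y_k$ and $z_k$ are regular on $[0,t_k]$, with $x_k\le y_k\le z_k$ and $z_k\ge z_{k-1}$. Restrict to the subinterval where $z_k\le\pi/4$. There $x_{k+1}$ is regular and $y_k\le x_{k+1}\le z_k$. Restrict again to where $x_{k+1}\le\delta$, and call the result $[0,t_{k+1}]$.

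If the interval shrank, item 2 holds by continuity. Otherwise it follows from $x_{k+1}\ge x_k$ and $z_k\ge z_{k-1}$. For (7), the same induction shows that $w_k$ and $x_{k+1}\ge x_k$ are regular, and only the second restriction is needed.

The inequalities above also bound each quantity by $t$ times its counterpart in (3) for the function $-ax^2/2$. Item 2 then gives $\delta\le t_ku_k(-a)$. □

A *ladder of length $\ell$* consists of $\ell$ identical blocks with starting angles $\delta,\delta/2,\dots,\delta/2^{\ell-1}$. If $u_k(-a)\le2^{\ell-1}$, one of these angles lies in $(t_k/2,t_k]$. By concavity, that block satisfies

$$\delta/2\le x_k\le\delta,\tag{8}$$

or, for Algorithm 1 only,

$$0\le y_{k-1}\le\delta\quad\text{and}\quad\pi/8\le z_{k-1}\le\pi/4.\tag{9}$$

In case (8), $\|\nabla f(X_k)\|\ge g(\delta/2)$.

### 4.2 Adaptive parameters

The instances in this subsection do not depend on the parameter sequence. The results thus hold however the parameters are chosen during the run.

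**Theorem 1** *Let $\omega\ge1$ and $0<\epsilon\le\min\{L,\Delta\}/(12\omega)$. There is an instance of (1) on which every run of Algorithm 1 with $\beta_j\le\omega\alpha_j$ for all $j$ satisfies*

$$\|\nabla f(X_k)\|\ge\epsilon\qquad\text{whenever}\qquad\sum_{j<k}\beta_j\le\frac{\Delta}{52\,\omega^2\epsilon^2}.$$

*Proof.* Take a ladder of Blocks I with $a=6\omega\epsilon$, $\delta=\pi/(9\omega)$, and $\ell=\lfloor2\Delta/a\rfloor$. Then $f(X_1)\le\Delta$ and $\ell-1\ge\Delta/a$. Moreover,

$$u_k(-a)\le\exp\Big(a\sum_{j<k}\beta_j\Big)\le2^{\Delta/a}\le2^{\ell-1}.$$

Since $\rho(\omega s)\le\omega\rho(s)$ for $s\ge0$, induction in (6) gives $z_{k-1}\le\omega y_{k-1}$ on $[0,t_k]$. This excludes (9). Finally, $g(\delta/2)\ge\frac a{2\omega}\sin\frac\pi9\ge\epsilon$. □

**Remark 1** Corollary 1 of [19] takes $\alpha_k=\frac1{2L}$, $\lambda_k=\frac2{k+1}$, and $\beta_k\le(1+\lambda_k/4)\alpha_k$. It gives $\min_{k\le N}\|\nabla f(X_k)\|^2\le6L\Delta/N$. For large $N$, Theorem 1 with $\omega=5/4$ gives the lower bound $L\Delta/(51N)$. The assumptions of that corollary hold on our instance. Indeed, (6) with (E) gives $|z_k-y_k|\le a/(16L)$ in every block, and $\sqrt\ell\,a/L\to0$ as $N\to\infty$.

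The next result involves a bound $D$ on $\mathrm{dist}(Y_k,Z_k)$. Assumption 1 of [19] places $Y_k$ in a normal ball of $Z_k$ in $O(n)$. With balls taken in the Riemannian norm, this gives $D=\pi$.

**Theorem 2** *Let $m=1$ for Algorithm 2, and $m=\lceil64D^2\rceil$ with $D>0$ for Algorithm 1. Let $0<\epsilon\le L/300$ and $2\le M\le\exp(\Delta/(33m\epsilon))$. Put*

$$N_1=\frac{\Delta L^{1/2}}{220\,m\,\epsilon^{3/2}},\qquad N_2=\frac{\Delta L^{2/3}}{60\,m\,\epsilon^{5/3}}.$$

*There is an instance of (1) on which every run has $\|\nabla f(X_k)\|\ge\epsilon$ at each step $k\le N_1$ where the parameters are $M$-stable and, for Algorithm 1, $\mathrm{dist}(Y_{k-1},Z_{k-1})\le D$. The same holds for (2), with $N_2$ in place of $N_1$.*

*Proof.* For (1), use Block I with $a=11\epsilon$, $\delta=\pi/16$, and $b=a/2$. Then $g(\delta/2)=\frac a2\sin\frac\pi{16}\ge\epsilon$.

For (2), use Block II with $\sigma=(16\epsilon/L)^{1/3}$, $\delta=\sigma/2\le\pi/16$, and $b=L\sigma^4/12$. Then

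$$g(\delta/2)=\tfrac{4L}3\sin\tfrac{5\sigma}8\sin\tfrac{3\sigma}8\sin\tfrac\sigma4\ge L\sigma^3/16=\epsilon.$$

In both cases each block contributes at most $b\le5.5\epsilon$ to $f(X_1)$. Take $m$ copies of a ladder of length $\ell=\lfloor\Delta/(mb)\rfloor$, so that $f(X_1)\le\Delta$. Since $\Delta/(mb)\ge6\ln M>4$, we have $(\ell-1)\ln2\ge\Delta/(3mb)$. By (5), $u_k(-a)\le2^{\ell-1}$ whenever

$$k\le\frac{\Delta}{12mb}\sqrt{\frac La}.$$

The right side is at least $N_1$ for (1) and at least $N_2$ for (2).

It remains to exclude (9). In that case, $m$ blocks have $z_{k-1}-y_{k-1}\in[\pi/16,\pi/4]$. On the Grassmann manifold these differences are principal angles, so the distance is at least $\sqrt m\,\pi/16$. On the Stiefel manifold it is at least $\|Y_{k-1}-Z_{k-1}\|_{\mathrm F}/\sqrt2\ge\sqrt{2m}\sin(\pi/32)$. Both numbers exceed $\sqrt m/8\ge D$. □

### 4.3 Prescribed parameters on the Stiefel manifold

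In this subsection we run Algorithm 1 with (C) on the Stiefel manifold. The parameters are fixed before the instance is chosen, and no distance condition is imposed. The key fact is that compactness limits the momentum step, however large $\beta_k$ is.

**Lemma 2** *Consider Block I, and let $1\le k_1\le k_2\le N$ satisfy*

$$\sum_{k_1\le k<k_2}\Big(\frac{a\alpha_k}2+\frac{\lambda_{k+1}}{\sqrt{1-\lambda_{k+1}}}\Big)\le\frac14.\tag{10}$$

*Then some starting angle gives a run that is defined for $N$ steps and has $x_k\in[\pi/8,3\pi/8]$ for $k_1\le k\le k_2$.*

*Proof.* Modulo $2\pi$, the first equation of (6) is $x_k=y_{k-1}+\chi_k(z_{k-1}-y_{k-1})$, where

$$\chi_k(d)=2\arctan\frac{\lambda_k\sin d}{2-\lambda_k+\lambda_k\cos d},\qquad|\chi_k|\le\frac{\lambda_k}{\sqrt{1-\lambda_k}}.$$

With this formula all iterates are real-analytic functions of $t$. They equal $0$ at $t=0$ and $\pi/2$ at $t=\pi/2$. Hence $|x_{k_1}-\pi/4|<1/8$ on a nonempty open subset of $(0,\pi/2)$.

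By analyticity, only finitely many $t\in[0,\pi/2]$ give $z_j-y_j\in\pi+2\pi\mathbb Z$ for some $j\le N$. Choose $t$ in the open subset and outside this finite set. The $k$th summand in (10) bounds $|x_{k+1}-x_k|$, so $|x_k-\pi/4|<3/8<\pi/8$ for $k_1\le k\le k_2$. □

**Theorem 3** *In each of the following cases there is an instance of (1) on which the run is defined for $N$ steps and $\min_{k\le N}\|\nabla f(X_k)\|\ge\epsilon$.*

1. *$\lambda_k=2/(k+1)$, $\alpha_k\le1/L$, the $\beta_k\ge\alpha_k$ are arbitrary, $\epsilon^2=L\Delta/(10N)$, and $N$ exceeds a threshold depending only on $\Delta/L$.*
2. *The parameters are $M$-stable at step $N$, $\epsilon\le c_0L$, and $1+\ln M+N\sqrt{\epsilon/L}\le c_0\Delta/\epsilon$, where $c_0>0$ is an absolute constant.*

*Proof.* In case 1, let $a=3\epsilon$. The $k$th summand in (10) is at most $a/(2L)+2/k$. Thus $\{1,\dots,N\}$ splits into at most $2aN/L+8\ln N+9$ intervals satisfying (10). Take one block from Lemma 2 for each interval. At every step some block has $g\ge\frac a2\sin\frac\pi4\ge\epsilon$. For large $N$,

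$$f(X_1)\le a^2N/L+\tfrac a2(8\ln N+9)=(0.9+o(1))\Delta\le\Delta.$$

In case 2, let $a$ be a large absolute multiple of $\epsilon$, and apply Lemma 1 with $\delta=\pi/4$. Then $z_{k-1}(t_k)=\pi/4$. Both $\delta/t_N$ and $\prod_{k<N}(1+a\alpha_k)$ are at most $u_N(-a)$. Hence $\{1,\dots,N\}$ splits into $\mathcal O(1+\ln u_N(-a))$ intervals $[k_1,k_2]$ with

$$t_{k_2}\ge t_{k_1}/2,\qquad\sum_{k_1\le k<k_2}a\alpha_k\le\tfrac18.$$

We use two blocks for each interval. The indices $k$ with $\sum_{k_1<j\le k}\lambda_j\le1/8$ form an initial segment satisfying (10), so Lemma 2 covers them.

For the remaining indices, start a block at $t_{k_2}$. Concavity gives $z_{k-1}\in[\pi/8,\pi/4]$ throughout the interval. Since $\chi_k(d)\ge\lambda_kd/2$ on $[0,\pi/4]$,

$$x_k\ge(1-\lambda_k/2)x_{k-1}+\lambda_k\pi/16\qquad(k_1<k\le k_2).$$

Thus $(1-e^{-1/16})\pi/8\le x_k\le\pi/4$ at the remaining indices, and $g(x_k)\ge2\epsilon$ by the choice of $a$. An arbitrarily small change of the starting angle makes the run defined for $N$ steps.

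By (5), $f(X_1)=\mathcal O\big(\epsilon(1+\ln M+N\sqrt{\epsilon/L})\big)$. This is at most $\Delta$ if $c_0$ is small enough. □

## 5 Convergence of the heavy-ball method

We now apply Algorithm 2 with (Q) to (1), using

$$\alpha_k=0,\qquad\lambda_k=\lambda\in(0,\tfrac12],\qquad\beta_k=\frac1{\lambda L}.\tag{11}$$

Put $\mu=1-\lambda$ and $X_0=X_1$. By (4), $X_{k+1}$ is an orthonormal basis for the columns of

$$(1+\mu)X_k-\mu X_{k-1}(X_k^\top X_{k-1})^{-1}-\tfrac1L(I-X_kX_k^\top)AX_k.$$

Each step thus needs one product with $A$.

In the lemmas and proofs below we replace $A$ by $A/L$, so that $L=1$. In the frames (4), let $G_k$, $H_k$, and $V_k$ represent the gradient, the Hessian, and $\eta_k$. The iteration is

$$V_k=\mu V_{k-1}-G_k\quad(k\ge1),\qquad V_0=V_{-1}=0.\tag{12}$$

When $k$ is fixed, we drop the index $k$, write $+$ for $k+1$, and put $U=V_{k-1}$. We also define

$$V^{[3]}=VV^\top V,\qquad\mathcal DE=(I+VV^\top)^{1/2}E(I+V^\top V)^{1/2}.$$

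The operator $\mathcal D$ is self-adjoint, and $\mathcal DV=V+V^{[3]}$.

**Lemma 3** *Every step satisfies*

$$f(X_+)-f(X)=\tfrac12\langle G+G_+,V\rangle,\tag{13}$$

$$\mathcal DG_+=G+HV-VG^\top V,\qquad\mathcal DG=G_+-H_+V-VG_+^\top V.\tag{14}$$

*Proof.* Let $\Pi=X_+(X^\top X_+)^{-1}X^\top$. By (4),

$$\Pi=(X+X_\perp V)X^\top,\qquad\Pi^\top=(X_+-X_{\perp+}V)X_+^\top.$$

The equality $\mathrm{Tr}(A\Pi)=\mathrm{Tr}(A\Pi^\top)$ now reads $2f(X)+\langle G,V\rangle=2f(X_+)-\langle G_+,V\rangle$, which is (13).

Substituting (4) into $G_+=X_{\perp+}^\top AX_+$ gives the first identity in (14). The step $-V$ from the new frame returns to the old frame, which gives the second. □

The first conservation law becomes an energy inequality.

**Lemma 4** *We have $\sum_{k\ge1}\|V_k\|^2\le2\Delta/\lambda$. Moreover, the parameters (11) are $2$-stable at every step.*

*Proof.* Let $F_k=(1+\mu)(f(X_k)-f^*)+\mu\langle V_{k-1},V_k\rangle$. By (12),

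$$\mu\langle U,V\rangle=\|V\|^2+\langle G,V\rangle,\qquad\mu\langle V,V_+\rangle=\mu^2\|V\|^2-\mu\langle G_+,V\rangle.$$

Using (13) and $\|G_+-G\|\le\|V\|$, we obtain

$$F_{k+1}-F_k=\tfrac\lambda2\langle G_+-G,V\rangle-\lambda(1+\mu)\|V\|^2\le-\lambda\|V\|^2.$$

Also $\mu\langle U,V\rangle\ge-\frac14\|G\|^2\ge-\frac12(f(X_k)-f^*)$, so $F_k\ge f(X_k)-f^*\ge0$. Since $F_1\le2(f(X_1)-f^*)$, summation proves the first claim.

The same calculation applies to $hx^2/2$ on the real line for $0<h\le1$, because (13) holds there too. It gives $u_k(h)^2\le2$. □

The second conservation law becomes a contraction, up to a quartic remainder that vanishes with the friction $\lambda$. Define

$$b_k=\langle V_{k-1},G_k\rangle,\qquad\tau_k=\mathrm{Tr}\big((V_{k-1}^\top V_k)^2\big),$$

$$\Theta_k=\|G_k\|^2+\langle V_{k-1},H_kV_k\rangle+\lambda b_k-\tau_k.$$

We set $b_0=0$ and $q_k=\max_{k-2\le j\le k+1}\|V_j\|^4$.

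**Lemma 5** *For $k\ge1$,*

$$\Theta_{k+1}=\mu\Theta_k+\lambda\big(\mu\tau_k+\langle V_k^{[3]},V_{k+1}+\mu V_{k-1}\rangle\big)\le\mu\Theta_k+3\lambda q_k.\tag{15}$$

*Proof.* Take the inner product of the first identity in (14) with $\mu U=V+G$, and of the second with $V_+=\mu V-G_+$. When the results are added, the terms $\langle G,\mathcal DG_+\rangle$ cancel. We get

$$\|G_+\|^2+\langle V,H_+V_+\rangle+\lambda\langle V,G_+\rangle=\|G\|^2+\mu\langle U,HV\rangle+\lambda\langle V,G\rangle-P,$$

where

$$P=\langle V^{[3]},G_++\mu G\rangle+\mu\langle U,VG^\top V\rangle+\langle V_+,VG_+^\top V\rangle.$$

The left side is $\Theta_{k+1}+\tau_{k+1}$. Since $\langle V,G\rangle=\mu b_k-\|G\|^2$, the right side is $\mu(\Theta_k+\tau_k)-P$. Substituting $G=\mu U-V$ and $G_+=\mu V-V_+$ gives

$$\begin{aligned}P&=\langle V^{[3]},\mu^2U-V_+\rangle+\big(\mu^2\tau_k-\mu\langle V^{[3]},U\rangle\big)+\big(\mu\langle V^{[3]},V_+\rangle-\tau_{k+1}\big)\\&=\mu^2\tau_k-\tau_{k+1}-\lambda\langle V^{[3]},V_++\mu U\rangle.\end{aligned}$$

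This proves the equality in (15). Each of its three quartic terms is at most $q_k$ in absolute value. □

The quantity $\Theta_k$ need not be positive. It nevertheless controls the gradient, up to terms that almost telescope.

**Lemma 6** *For $k\ge1$,*

$$\|G_k\|^2\le2\mu\Theta_k-b_{k+1}-\mu\lambda b_k+\mu^3b_{k-1}+10q_k.\tag{16}$$

*Proof.* Put $r_k=\langle V,G_+-G\rangle=b_{k+1}-\mu b_k+\|G\|^2$. Taking inner products of (14) with $V$ gives

$$\langle V,HV\rangle=r_k+\langle V^{[3]},G+G_+\rangle,\qquad\langle V,H_+V\rangle=r_k-\langle V^{[3]},G+G_+\rangle.$$

Apply the first formula at step $k$ and the second at step $k-1$. Since $\|G_j\|\le\|V_{j-1}\|+\|V_j\|$,

$$\langle V,HV\rangle\ge b_{k+1}-\mu b_k+\|G\|^2-4q_k,\qquad\langle U,HU\rangle\ge b_k-\mu b_{k-1}-4q_k.$$

The latter also holds for $k=1$, when $U=0$. From $G=\mu U-V$ we have

$$2\mu\langle U,HV\rangle=\mu^2\langle U,HU\rangle+\langle V,HV\rangle-\langle G,HG\rangle.$$

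Together with $\|H\|\le1$ and $|\tau_k|\le q_k$, these relations yield

$$2\mu\Theta_k\ge2\mu\|G\|^2+b_{k+1}+\mu\lambda b_k-\mu^3b_{k-1}-10q_k.$$

The claim follows because $2\mu\ge1$. □

We can now prove the upper bound.

**Theorem 4** *There is an absolute constant $C$ such that, for every instance of (1) on $\mathrm{Gr}(n,p)$ and every $N\ge1$, Algorithm 2 with (Q) and (11) satisfies*

$$\min_{k\le N}\|\nabla f(X_k)\|^2\le C\Big(L\Delta e^{-\lambda N/4}+\frac{\lambda L\Delta}N+\frac{\Delta^3}{L\lambda^5N^3}\Big).\tag{17}$$

*Proof.* Let $L=1$, and let $\lesssim$ hide absolute constants. Since $\|G_1\|^2\le2\Delta$, we may assume $N\ge2/\lambda$. For an integer $k_0\in[N/2,N]$, define

$$\nu_k=e^{-\lambda|k-k_0|/6},\qquad S=\sum_{k\ge1}\nu_k\|V_k\|^2,\qquad J=\sum_{k\ge1}\nu_k^3\|G_k\|^2.$$

All series in this proof converge absolutely, by Lemma 4 and (12). For fixed $k$, the sum of $\nu_k$ over all choices of $k_0$ is $\lesssim1/\lambda$. By Lemma 4 and averaging, we can choose $k_0$ so that

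$$S\lesssim\frac\Delta{\lambda^2N}.\tag{18}$$

We multiply (16) by $\nu_k^3$, sum over $k$, and estimate the three kinds of terms.

*The quartic terms.* By (12), $\|V_k\|^2\le\mu^2\|V_{k-1}\|^2+2\|V_k\|\|G_k\|$. Since $\mu\nu_k\le\nu_{k-1}$, induction and the Cauchy–Schwarz inequality give

$$\nu_k^2\|V_k\|^2\le2\sum_{j\le k}\nu_j^2\|V_j\|\|G_j\|\le2\sqrt{SJ}.$$

Neighboring weights are comparable, so

$$\sum_k\nu_k^3q_k\lesssim\sum_k\nu_k^3\|V_k\|^4\le2S\sqrt{SJ}.$$

*The terms $\Theta_k$.* We have $\Theta_1=\|G_1\|^2\le2\Delta$. Hence (15) gives

$$\Theta_k\le2\Delta\mu^{k-1}+3\lambda\sum_{j<k}\mu^{k-1-j}q_j.$$

Since $\mu^i\nu_{j+i}^3\le e^{-\lambda i/2}\nu_j^3$, summing the geometric series yields

$$\sum_k\nu_k^3\Theta_k\lesssim\frac{\Delta\nu_1^3}\lambda+\sum_k\nu_k^3q_k.$$

*The terms $b_k$.* Recall that $b_0=b_1=0$. For $k\ge2$, the coefficient of $b_k$ in the weighted sum is $-\nu_{k-1}^3-\mu\lambda\nu_k^3+\mu^3\nu_{k+1}^3$. Its absolute value is $\lesssim\lambda\nu_k^3$. These terms therefore contribute at most a constant times

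$$\lambda\sum_k\nu_k^3\|V_{k-1}\|\|G_k\|\lesssim\lambda\sqrt{SJ}.$$

Altogether, $J\lesssim\Delta\nu_1^3/\lambda+(\lambda+S)\sqrt{SJ}$. Young's inequality gives

$$J\lesssim\Delta\nu_1^3/\lambda+\lambda^2S+S^3.$$

The $\lceil1/\lambda\rceil$ indices $k$ with $k_0-1/\lambda<k\le k_0$ lie in $[1,N]$ and have $\nu_k^3\ge e^{-1/2}$. Thus $\min_{k\le N}\|G_k\|^2\lesssim\lambda J$. Inserting (18) and $\nu_1^3\lesssim e^{-\lambda N/4}$ proves (17) for $L=1$. Rescaling proves the general case. □

**Corollary 1** *Let $N$ exceed a threshold depending only on $\Delta/L$, and take $\lambda=(\Delta/(LN))^{1/3}$ in (11). Then, in the setting of Theorem 4,*

$$\min_{k\le N}\|\nabla f(X_k)\|\le C'L^{1/3}(\Delta/N)^{2/3},$$

*where $C'$ is an absolute constant. For each fixed $M\ge2$ and all sufficiently large $N$, no parameter rule for Algorithm 2 that is $M$-stable at every step improves this worst-case bound by more than an absolute factor.*

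*Proof.* The last two terms in (17) both equal $L^2\lambda^4$. The first equals $L^2\lambda^2(\lambda N)e^{-\lambda N/4}$, which is at most $3L^2\lambda^4$ once $\lambda N\ge16\ln(1/\lambda)$. This condition and $\lambda\le1/2$ hold for large $N$. The lower bound is Theorem 2 with $\epsilon=(\Delta\sqrt L/(220N))^{2/3}$. □

## 6 Conclusions

With its recommended parameters, the rate in [19] is sharp even for the linear eigenvalue problem. For the tangent-momentum form of the same scheme with stable parameters, the best worst-case exponent for that problem on the Grassmann manifold is exactly $2/3$. For heterogeneous quadratic functions on the Stiefel manifold it is at most $3/5$, so the second problem is strictly harder for these methods.

Three questions remain open. We have not shown that the three-point Algorithm 1 can itself attain the exponent $2/3$. We have no matching upper bound for (2). Finally, our hard instances have growing $p$, and the optimal exponent for fixed $p$ may be larger.
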